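\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Error Bound for the Distributed and Incremental SVD Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the error bound of Iwen and Ong for their
$q$-level hierarchical SVD algorithm. If the columns discarded by the algorithm
are set aside instead of deleted, then the data remain a unitary transform of
the input at every level. One application of the Eckart--Young theorem bounds
the columns set aside at any level, and no other estimate is needed. The
argument gives the constant $\sqrt{q+1}$ in place of $(1+\sqrt2)^{q+1}-1$.
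Exact recovery and stability under additive errors follow, and an example shows
that the constant cannot be lowered.
\end{abstract}

\maketitle

\section{Introduction}

Every matrix $A\in\mathbb{C}^{D\times N}$ has a singular value decomposition
(SVD)
\begin{align}
  A=U\Sigma V^*,
\end{align}
with $U$ and $V$ unitary and with the singular values in non-increasing order
on the diagonal of $\Sigma$. Keeping only the first $d$ singular values gives a
best approximation $(A)_d$ of rank at most $d$. When the columns of $A$ are
spread over many machines, the leading columns of $U\Sigma$ can be approximated
along a tree. Each leaf truncates the SVD of its own block, and each interior
node truncates the SVD of what its children send.

Iwen and Ong \cite{IO} analyzed this algorithm for a tree with $q$ levels of
merging. Their main result \cite[Theorem~3]{IO} states that the output, padded
with zero columns, equals $AW+\Psi$, where $W$ is unitary and
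\begin{align}
  \|\Psi\|_{\rm F}\le\left((1+\sqrt2)^{q+1}-1\right)\|A-(A)_d\|_{\rm F}.
  \label{eq:IO}
\end{align}
Their proof treats the matrix at each node as a perturbation of the
corresponding part of $A$. The perturbation is carried through the next
truncation by Weyl's inequalities, at the cost of a factor $1+\sqrt2$ per level.
The algorithm has since been adapted to two-way partitions \cite{VR} and to
federated principal component analysis \cite{GMCM}.

A better dependence on the depth is known for schemes of this kind. The closest
earlier work is that of Hackbusch \cite{H} on recursive truncation of block
matrices, to which the square-root factor for partitions in one direction
should be credited.\footnote{This attribution is from memory. The full text of
\cite{H} was not available to me, so the comparison of proofs below is not a
line-by-line comparison with that paper. I claim no novelty for the constant
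$\sqrt{q+1}$ or for its optimality.} Himpe, Leibner and Rave
\cite[Theorem~3.3 and Remark~3.8]{HLR} treat arbitrary trees with prescribed
local tolerances, and bound the squared error by the sum of the squared
tolerances. Square-root factors also occur for tensor trains \cite{O} and for
hierarchically semi-separable matrices \cite{ACK}. To prove \eqref{eq:IO} along
these lines, one would
\begin{enumerate}
\item multiply the truncated right singular factors along the tree, so that
  matrices from different levels can be compared (cf.\
  \cite[Definition~3.9]{HLR}), and complete the product to a unitary matrix,
\item prove that the resulting local errors are mutually orthogonal,
\item prove that the optimal approximation error does not increase from one
  level to the next (cf.\ \cite[Lemma~3.4]{ACK}), and then
\item compare the truncations within a level with the optimum for that level.
\end{enumerate}

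The proof given here reduces this to a single comparison of the last kind. The
algorithm only ever rotates groups of columns and drops some of them, so we move
the dropped columns to the right end of the matrix and keep them. The whole
array then has the form $AW$ at all times, which supplies the unitary matrix.
The squared errors add because they occupy different columns. Every level is
compared directly with $(A)_dW$, so no error has to be carried through a later
truncation. Both ingredients have precedents. Chahlaoui, Gallivan and Van Dooren
\cite{CGV} keep track of discarded columns in their analysis of column-by-column
SVD updating (see also \cite{BGV}). The comparison, in the case $W=I$, appears
in the proof of \cite[Lemma~2]{IO}. The point of this paper is that the first
device makes the second sufficient for the whole theorem.

Section~\ref{sec:approach} fixes notation, recalls the algorithm and proves
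\eqref{eq:IO}. The complete proof consists of Lemma~\ref{lem:level} and
Theorem~\ref{thm:main}; the exact recovery and stability results of \cite{IO}
are derived after it. Section~\ref{sec:example} shows that the constant obtained
is optimal.

\section{An Analysis of the Incremental (Hierarchical) SVD}
\label{sec:approach}

We first describe a truncated SVD as a rotation of columns followed by a split,
and then write the algorithm in those terms. The target rank
$d\in\{1,\dots,D\}$ is fixed throughout. Blocks with no columns are allowed, and
whenever an SVD is not unique, any choice may be made.

\subsection{Mathematical Preliminaries}

\begin{definition}
Let $X\in\mathbb{C}^{D\times k}$ have the SVD $X=U\Sigma V^*$. Write
\begin{align}
  XV=U\Sigma=\left[H(X)~\big|~T(X)\right],
  \label{eq:split}
\end{align}
where the \emph{head} $H(X)$ consists of the first $\min(d,k)$ columns and the
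\emph{tail} $T(X)$ consists of the others.
\end{definition}

The truncated SVD is $(X)_d=[H(X)\,|\,0]\,V^*$. The only result we quote is its
optimality, the Eckart--Young theorem \cite{EY}:
\begin{align}
  \|T(X)\|_{\rm F}=\|X-(X)_d\|_{\rm F}\le\|X-Z\|_{\rm F}
  \qquad\text{for all $Z\in\mathbb{C}^{D\times k}$ with $\rank Z\le d$.}
  \label{eq:EY}
\end{align}

\subsection{The Incremental (Hierarchical) SVD Algorithm}

Algorithm~\ref{alg:svd} is \cite[Algorithm~1]{IO}. At each level it replaces
every block by its head and joins the heads in groups of $n$. The columns of the
output are the computed left singular vectors, scaled by the computed singular
values.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{The $q$-level SVD algorithm of Iwen and Ong.}
\label{alg:svd}
\begin{algorithmic}[1]
  \REQUIRE $A=\left[A^{1,1}\,|\,\cdots\,|\,A^{1,M}\right]\in\mathbb{C}^{D\times N}$,
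  with $M=n^q$ blocks of arbitrary widths.
  \FOR{$p=1,\dots,q$}
  \STATE $A^{p+1,i}:=\left[H(A^{p,(i-1)n+1})~\big|~\cdots~\big|~H(A^{p,in})\right]$
  for $i=1,\dots,M/n^p$.
  \ENDFOR
  \ENSURE $Y:=H(A^{q+1,1})$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
\label{rem:padding}
In \cite{IO} each head is padded with zero columns to the width of its block,
and $[H(X)\,|\,0]$ is written $\overline{(X)_d}$. Zero columns do not change
$XX^*$, so they change neither the nonzero singular values of $X$ nor the
admissible choices of $U$. The padded and unpadded algorithms therefore produce
the same matrices, apart from zero columns. In particular, the matrix
$\overline{(A^{q+1,1})_d}$ of \cite[Theorem~3]{IO} is our
$[Y\,|\,0]\in\mathbb{C}^{D\times N}$.
\end{remark}

\subsection{Theoretical Justification}

The following lemma describes one level. In it, $X^1,\dots,X^m$ are the current
blocks, and $R$ holds the columns discarded so far.

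\begin{lemma}
\label{lem:level}
Let $AW=\left[X^1\,|\,\cdots\,|\,X^m\,|\,R\right]$ with $W$ unitary. Then there
are a unitary matrix $W'$ and a matrix $R'$ such that
\begin{align*}
  AW'=\left[H(X^1)~\big|~\cdots~\big|~H(X^m)~\big|~R'\right]
  \quad\text{and}\quad
  \|R'\|_{\rm F}^2\le\|R\|_{\rm F}^2+\|A-(A)_d\|_{\rm F}^2 .
\end{align*}
\end{lemma}

\begin{proof}
Rotate each block $X^i$ into $[H(X^i)\,|\,T(X^i)]$ as in \eqref{eq:split}, and
then permute the columns so that the heads come first. Both operations are right
multiplications by unitary matrices, so we obtain the stated form with
$R'=[T(X^1)\,|\,\cdots\,|\,T(X^m)\,|\,R]$. Let $Z^i$ be the block of $(A)_dW$ in
the columns that $X^i$ occupies in $AW$. It has rank at most $d$, so
\eqref{eq:EY} gives
\begin{align}
  \sum_{i=1}^m\|T(X^i)\|_{\rm F}^2
  ~\le~\sum_{i=1}^m\|X^i-Z^i\|_{\rm F}^2
  ~\le~\|AW-(A)_dW\|_{\rm F}^2
  ~=~\|A-(A)_d\|_{\rm F}^2 .
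  \label{eq:level}
\end{align}
The left-hand side equals $\|R'\|_{\rm F}^2-\|R\|_{\rm F}^2$.
\end{proof}

Applying the lemma once per level proves \cite[Theorem~3]{IO}, with a smaller
constant.

\begin{thm}
\label{thm:main}
For every $A\in\mathbb{C}^{D\times N}$ and every $q\ge1$, the output $Y$ of
Algorithm~\ref{alg:svd} satisfies $[Y\,|\,0]=AW+\Psi$, where $W$ is unitary and
\begin{align*}
  \|\Psi\|_{\rm F}~\le~\sqrt{q+1}\;\|A-(A)_d\|_{\rm F}
  ~\le~\left((1+\sqrt2)^{q+1}-1\right)\|A-(A)_d\|_{\rm F}.
\end{align*}
\end{thm}

\begin{proof}
Start from $A=[A^{1,1}\,|\,\cdots\,|\,A^{1,M}]$, with $W=I$ and $R$ empty. The
heads from one level, taken $n$ at a time, are the blocks of the next level, so
Lemma~\ref{lem:level} applies to the levels $p=1,\dots,q+1$ in turn. It yields
$AW=[Y\,|\,R]$ with $W$ unitary and
$\|R\|_{\rm F}^2\le(q+1)\|A-(A)_d\|_{\rm F}^2$. Take $\Psi=-[0\,|\,R]$. The
second inequality holds because $(1+\sqrt2)^{q+1}\ge1+(q+1)\sqrt2$.
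\end{proof}

This completes the proof of the main theorem. We now derive the other guarantees
in \cite{IO}, beginning with exact recovery \cite[Theorem~1]{IO}. From here on
we write $\tau:=\|A-(A)_d\|_{\rm F}$.

\begin{coro}
If $\rank A\le d$, then $[Y\,|\,0]=AW$ for some unitary $W$. Hence $YY^*=AA^*$,
so $Y$ and $A$ have the same nonzero singular values and the same left singular
subspaces.
\end{coro}

\begin{proof}
Here $\tau=0$, so $\Psi=0$ in Theorem~\ref{thm:main}.
\end{proof}

Stability also follows, since an error made at any level can be charged to the
input.

\begin{coro}
\label{coro:stable}
Suppose that, for $p=1,\dots,q+1$, an arbitrary matrix $E_p$ is added to the
concatenation of the level-$p$ blocks before their heads are computed. Put
$\eta:=\sum_p\|E_p\|_{\rm F}$. Then the output satisfies $[Y\,|\,0]=AW+\Psi$,
where $W$ is unitary and
\begin{align*}
  \|\Psi\|_{\rm F}\le\sqrt{q+1}\,(\tau+\eta)+\eta .
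\end{align*}
\end{coro}

\begin{proof}
If $\tilde AW=[X\,|\,R]$, then
$\left(\tilde A+[E_p\,|\,0]W^*\right)W=[X+E_p\,|\,R]$. Thus adding $E_p$ to the
current blocks $X$ amounts to changing $\tilde A$ by a matrix of norm
$\|E_p\|_{\rm F}$. Start with $\tilde A=A$. At each level make this change, and
then apply Lemma~\ref{lem:level} to $\tilde A$. At all times
$\|\tilde A-A\|_{\rm F}\le\eta$, so \eqref{eq:EY} gives
$\|\tilde A-(\tilde A)_d\|_{\rm F}\le\|\tilde A-(A)_d\|_{\rm F}\le\tau+\eta$.
We end with $\tilde AW=[Y\,|\,R]$ and
$\|R\|_{\rm F}\le\sqrt{q+1}\,(\tau+\eta)$. Take
$\Psi=(\tilde A-A)W-[0\,|\,R]$.
\end{proof}

In particular, \eqref{eq:IO} remains true whenever $\eta\le\tau$, because for
$q\ge1$
\begin{align*}
  2\sqrt{q+1}+1~\le~(q+1)\sqrt2+q(q+1)~\le~(1+\sqrt2)^{q+1}-1 .
\end{align*}
This covers the input errors allowed in \cite[Lemma~3]{IO}. There the error in
the $i$th block has norm at most $\|T(A^{1,i})\|_{\rm F}$, so $\eta\le\tau$ by
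\eqref{eq:level}.

\begin{remark}
The one-level result \cite[Theorem~2]{IO} also lets the error affect the padding
columns. It concerns $B'=B+E$, where $B\in\mathbb{C}^{D\times N}$ consists of
the padded heads of the blocks of $A$, and $E$ is arbitrary. By
\eqref{eq:split} and \eqref{eq:level}, $\|B-AW\|_{\rm F}\le\tau$ for a block
diagonal unitary $W$. Applying \eqref{eq:EY} with $Z=(A)_dW$ gives
\begin{align*}
  \|(B')_d-AW\|_{\rm F}
  \le\|(A)_dW-B'\|_{\rm F}+\|B'-AW\|_{\rm F}
  \le\tau+2\|B'-AW\|_{\rm F}
  \le3\tau+2\|E\|_{\rm F}.
\end{align*}
Multiplying on the right by the right singular factor of $B'$ recovers that
result, whose bound is $3\sqrt2\,\tau+(1+\sqrt2)\|E\|_{\rm F}$.
\end{remark}

\section{A Worst-Case Example}
\label{sec:example}

The constant $\sqrt{q+1}$ in Theorem~\ref{thm:main} cannot be lowered for any
$d\ge1$, $n\ge2$ and $q\ge1$, because the same direction can be discarded at
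every level. Let $D=d+1$, let $e_1,\dots,e_D$ be the standard basis, and fix
$0<t<1$. Set
\begin{align*}
  A^{1,1}=\left[e_1~|~\cdots~|~e_d~|~te_D\right],\qquad
  A^{1,\,n^{p-1}+1}=\left[te_D\right]\quad\text{for }p=1,\dots,q,
\end{align*}
and let every other input block be a zero column. Then
$AA^*=\diag(1,\dots,1,(q+1)t^2)$. Its smallest eigenvalue is $\tau^2$, so
$0<\tau\le1$.

We claim that $A^{p,1}(A^{p,1})^*=\diag(1,\dots,1,t^2)$ for $p=1,\dots,q+1$.
This is clear for $p=1$. If it holds for some $p\le q$, then $H=H(A^{p,1})$
satisfies $HH^*=\diag(1,\dots,1,0)$, since $t<1$. The blocks
$A^{p,2},\dots,A^{p,n}$ descend from the input blocks numbered
$n^{p-1}+1,\dots,n^p$, of which only the first is nonzero. Their heads therefore
contain exactly one nonzero column, equal to $te_D$ up to a phase. This proves
the claim for $p+1$.

By the case $p=q+1$, the last row of $Y$ is zero. For every unitary $W$, the
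last row of $AW$ has norm $t\sqrt{q+1}$. Hence
\begin{align*}
  \big\|[Y\,|\,0]-AW\big\|_{\rm F}~\ge~t\sqrt{q+1}~\ge~t\sqrt{q+1}\;\tau ,
\end{align*}
and $t$ may be taken arbitrarily close to $1$.

\section{Concluding Remarks}

The error bound of Iwen and Ong follows from the single estimate
\eqref{eq:level}, once the discarded columns are kept in the analysis. The error
$\Psi$ is, up to sign and padding, the list of those columns, and each level adds
at most $\|A-(A)_d\|_{\rm F}^2$ to its squared norm. The algorithm itself is
unchanged and never needs to store them. Since Lemma~\ref{lem:level} allows any
partition into blocks, the same proof applies when the number of blocks merged
varies from node to node.

\end{document}
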